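# The Number of Voters Needed to Express Project Interactions in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the expressive power of the method by which Durand and Pascual (2024) infer project interactions from knapsack ballots. The method gives every set of projects a positive, negative or null synergy. We ask which patterns of signs can arise, and how many voters it takes to produce them, when ballots may leave part or all of the budget unspent. We first show that every assignment of signs to the feasible sets of two or more projects arises. We then turn to pairs. For $n$ projects of unit cost and a budget $l$ with $2\le l\le n^{1/20}$, the number of voters needed in the worst case is $\Theta(n^2/l)$. This exceeds the counting bound by a factor of order $\log n$, whereas for majority tournaments the counting bound has the right order. The lower bound holds for every budget. The upper bound cannot hold for every budget: however large $l$ is, some patterns need $\Omega(n\sqrt{\log n/\log\log n})$ voters.

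**Keywords:** Computational social choice, Participatory budgeting, Project interactions, McGarvey's theorem

## 1 Introduction

In participatory budgeting, residents vote on which public projects to fund. Under *knapsack voting* (Goel et al., 2019), each of them submits a set of projects that fits in the budget. Durand and Pascual (2024) propose to read project interactions off these ballots. Two projects are complements if they appear together more often than their individual popularity predicts. They are substitutes if they appear together less often, and independent in case of equality.

One motivation for this proposal is expressiveness: a project may complement a second project and substitute for a third. Since the interactions are computed from ballots, however, they are constrained by the budget and by the size of the electorate. We therefore ask the following question.

*Which patterns of interactions can knapsack ballots express, and how many voters does it take?*

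### 1.1 Related work

**Project interactions.** Jain et al. (2020) describe interactions by a given partition of the projects. Fairstein et al. (2021) and Goyal et al. (2023) let the voters declare them. Our question is specific to the model of Durand and Pascual, where interactions are a statistic of the profile. We know of no earlier work on it.

**Realization theorems.** The corresponding question for majority voting is classical. McGarvey (1953) realized every tournament on $n$ alternatives with $O(n^2)$ voters. Stearns (1959) obtained the lower bound $\Omega(n/\log n)$ by counting profiles, and Erdős and Moser (1964) matched it. With unit costs and budget $l\le n$ there are at most $(en/l)^l$ ballots, so the same count gives only $\Omega\big(n^2/(l\log(en/l))\big)$ in our setting.

**Designs and sample spaces.** Koller and Megiddo (1994) meet prescribed probabilities with one weighted sample point per constraint, which for pairs means order $n^2$ points. Prescribing how often each pair is approved is also a problem of design theory. The general existence theorems (Wilson, 1975; Keevash, 2014) keep the block size fixed. Kuperberg et al. (2017) obtain designs with growing blocks, in which all pairs have the same multiplicity. We need multiplicities that follow an arbitrary pattern, blocks of polynomial size, and a number of blocks of optimal order.

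### 1.2 Our approach to realizing interactions

**Example 1.** Take three projects $x,y,z$ of unit cost, a budget of 2, and the ballots $\{x,y\}$, $\{y,z\}$, $\{z\}$, $\emptyset$. The approval rates are $1/4,1/2,1/2$. The pairs $xy$, $xz$, $yz$ have rates $1/4,0,1/4$, against predicted rates $1/8,1/8,1/4$. Their synergies are thus positive, negative and null.

Devoting separate voters to each pair takes order $n^2$ voters. To save a factor $l$, we let each voter approve order $l$ random pairs at once. The expected co-approval counts then follow the pattern, with differences of one unit. But each ballot also contains order $l^2$ unintended pairs, and these add noise of order $\sqrt l$ to every count.

We cancel this noise exactly, in two steps. First, a typical matrix of independent binomial counts is the co-approval matrix of a small profile. Second, a bounded number of binomial variables can be coupled with the noise so that the total is almost always constant.

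The first step uses a row-by-row entropy computation. Bubeck and Ganguly (2018) use such a computation for Wishart matrices, and Brennan et al. (2020) compare random intersection matrices with independent ones. The second step is a form of joint mixability (Wang and Wang, 2016).

### 1.3 Overview of our results

- In Section 3, we realize every assignment of signs to the feasible sets of two or more projects, for arbitrary costs.
- In Section 4, we show that with unit costs, almost all patterns of substitutes and independent pairs need $(1/2-o(1))\,n^2/l$ voters.
- In Section 5, we prove our main result: with unit costs and $2\le l\le n^{1/20}$, every pattern on pairs is realized by $O(n^2/l)$ voters. The proof gives existence, not an efficient algorithm.
- In Section 6, we show that some restriction on $l$ is necessary. Whatever the budget, some patterns on pairs need $\Omega(n\sqrt{\log n/\log\log n})$ voters.

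## 2 Preliminaries

Let $A$ be a set of $n$ projects and let $l$ be the budget. Each project $x$ has a positive integer cost $c(x)\le l$. A set $S$ is *feasible* if its total cost $c(S)$ is at most $l$. A *profile* is a list of $v\ge1$ feasible sets, called ballots. As in the model of Durand and Pascual, no lower bound is imposed on the cost of a ballot. We write $r(S)$ for the fraction of ballots containing $S$.

**Synergies.** Durand and Pascual set $m(\emptyset)=0$, $m(\{x\})=c(x)$ and, for $|S|\ge2$,
$$m(S)=\max\Big\{\delta(S),\ \max_{x\in S}\Big(-\sum_{x\in C\subsetneq S}m(C)\Big)\Big\},\qquad \delta(S)=\Big(r(S)-\prod_{x\in S}r(\{x\})\Big)c(S).$$
The number $m(S)$ is the synergy of $S$, and their utility function is $u_M(S)=\sum_{C\subseteq S}m(C)$.

**Patterns.** Let $d_x$ be the number of voters who approve $x$. Let $g_{xy}$ be the number who approve both $x$ and $y$, written $g_e$ for $e=\{x,y\}$. Put
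$$\Delta_{xy}=g_{xy}-d_xd_y/v.$$
For a pair, the second term in the definition of $m$ is negative. Hence $m(\{x,y\})$ has the sign of $\Delta_{xy}$.

**Definition 1.** A *pattern* assigns a sign $\sigma_e\in\{-1,0,1\}$ to each pair $e$ of projects. A profile *realizes* it if $m(e)$ has sign $\sigma_e$ for all $e$. For unit costs and $l\ge2$, we denote by $V(n,l)$ the least number such that every pattern is realized by at most $V(n,l)$ voters.

**Tools.** We use three published results. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

- *Marton (1986).* Let $\mu,\nu$ be laws on a product of $N$ finite sets, with $\nu$ a product law. They can be coupled so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(\mu\|\nu)/2}$.
- *Finner (1992).* Let $f_1,\dots,f_N\ge0$ be functions of independent variables, each variable being an argument of at most $b$ of them. Then $\mathbb E\prod_jf_j\le\prod_j(\mathbb E f_j^{\,b})^{1/b}$.
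- *The reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024).* There is $t_v=O(\log v)$, with $t_v\ge1$, such that the following holds. If a Euclidean lattice $\mathcal L$ has rank at most $v$ and all its sublattices have determinant at least 1, then $\sum_{z\in\mathcal L}e^{-\pi t_v^2\|z\|^2}\le3/2$.

## 3 Every pattern can be expressed

We start with synergies of all orders, using the standard device of perturbing a product distribution.

**Proposition 1.** *Fix the costs and the budget, and choose $\sigma(S)\in\{-1,0,1\}$ for each feasible $S$ with $|S|\ge2$. There is a profile in which $m(S)$ has sign $\sigma(S)$ for all these sets.*

*Proof.* Let $p=1/(4c(A))$, so that $(1+p)^n\le e^{1/4}<4/3$. Put $f(S)=p^{|S|}$ if $|S|\le1$. Put $f(S)=(1+\sigma(S)/2)\,p^{|S|}$ for the other feasible sets, and $f(S)=0$ for infeasible sets. Define
$$\mu(B)=\sum_{S\supseteq B}(-1)^{|S\setminus B|}f(S).$$
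This vanishes if $B$ is infeasible. Otherwise it is at least $p^{|B|}\big(\tfrac12-\tfrac32((1+p)^n-1)\big)>0$.

By Möbius inversion, $\sum_{B\supseteq S}\mu(B)=f(S)$. Thus $\mu$ is a rational probability distribution on feasible ballots, and some profile has $r=f$. For $x\in S$ we then have
$$\sum_{x\in C\subseteq S,\ |C|\ge2}|\delta(C)|\le c(A)\,p\,\big((1+p)^n-1\big)<1\le c(x).$$
Induction on $|S|$ gives $m(S)=\delta(S)$, which has the required sign. ∎

For pairs, a construction in the manner of McGarvey gives a first bound.

**Proposition 2.** *$V(n,l)\le4n^2$ for all $l\ge2$.*

*Proof.* Take $1+\sigma_e$ voters with ballot $e$ for each pair $e$. Add singleton ballots until every project has $2n$ approvals. At most $2n^2$ voters have been used. Add empty ballots until $v=4n^2$. Then $\Delta_{xy}=\sigma_{xy}$. ∎

## 4 A lower bound

Mutual substitutes are necessarily close to being independent.

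**Lemma 1.** *If $\Delta_{xy}\le0$ for all distinct $x,y$ in a set $X$, then the sum of $|\Delta_{xy}|$ over the unordered pairs of $X$ is at most $\frac12\sum_{x\in X}d_x$.*

*Proof.* The sum $\sum_{x,y\in X}\Delta_{xy}$, diagonal included, is $v$ times the variance of $|B\cap X|$ for a uniformly chosen ballot $B$. It is therefore nonnegative. Moreover $\Delta_{xx}\le d_x$. ∎

**Proposition 3.** *Fix $\gamma\in(0,1/2)$ and assume unit costs. Among the patterns with values in $\{-1,0\}$, the fraction realized by at most $(1/2-\gamma)n^2/l$ voters tends to 0 as $n\to\infty$, uniformly in $l$.*

*Proof.* Consider such a realization, and let $F$ be the set of pairs with $\Delta_{xy}\le-1$. Put $N=\binom n2$. For large $n$, Lemma 1 gives $|F|\le vl/2\le(1-\gamma)N/2$.

The pairs in $F$ are negative. Every other pair satisfies $g_{xy}=\lfloor d_xd_y/v\rfloor$. The pattern is thus determined by $F$, $v$ and the numbers $d_x$. There are at most $2^Ne^{-\gamma^2N/2}$ choices for $F$ by Hoeffding's inequality, and $e^{O(n\log n)}$ choices for the rest. The product is $o(2^N)$. ∎

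## 5 A matching construction

In this section $b$ and $M$ are powers of two, $b$ is sufficiently large, and $b^{10}\le M\le b^{21}$. We set
$$\lambda=8b,\qquad \varepsilon=b^{-5/2},\qquad q=M/b.$$
Let $\beta$ be the binomial law with parameters $8M$ and $1/q$. Its mean is $\lambda$. Implied constants are absolute.

A quantity is *negligible* if it tends to 0 faster than every power of $1/b$. Since $M\le b^{21}$, a union of polynomially many (in $M$) events with a common negligible bound has negligible probability.

### 5.1 Profiles with independent counts

**Lemma 2.** *There is a random profile on $M$ projects with the following properties.*

1. *The counts $g_e$ are independent, each with law $\beta$.*
2. *It consists of $8M^2/b$ main voters and of extra voters with nonempty ballots. If $Y_x$ extra voters approve $x$, then $8M\le d_x\le8M+Y_x$ and $\mathbb EY_x=O(\varepsilon M)$.*
3. *Except with negligible probability, all ballots have at most $2b$ projects and $Y_x\le3\lambda M$ for all $x$.*

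*Proof.* Put $h=8M$. Give each project $x\in\{1,\dots,M\}$ an independent uniform word $w_x\in\{1,\dots,q\}^h$. The main voter $(i,s)$ approves $x$ if $w_x(i)=s$. Let $G_{xy}$ be the resulting counts, that is, the numbers of agreements between words.

**The counts are close to independent.** Let $\mu_j$ be the law of $(G_{xj})_{x<j}$ given $w_1,\dots,w_{j-1}$. By the chain rule, convexity of relative entropy and Jensen's inequality,
$$\mathrm{KL}\big(G\,\big\|\,\beta^{\otimes\binom M2}\big)\le\sum_j\mathbb E\,\mathrm{KL}\big(\mu_j\|\beta^{\otimes(j-1)}\big)\le\sum_j\log\mathbb E\sum_g\frac{\mu_j(g)^2}{\beta^{\otimes(j-1)}(g)}.$$
The last expectation equals $\mathbb E\,\tau(w,w')^{j-1}$, where $w,w'$ are independent uniform words and
$$\tau(w,w')=\mathbb E\big[\mathbf 1_{B=B'}/\beta(B)\big].$$
In this formula $w,w'$ are fixed, and $B,B'$ count their agreements with a third uniform word.

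Let $\xi_i$ and $\xi_i'$ be the indicators of these agreements at position $i$, normalized to have mean 0 and variance 1. The functions $\binom hs^{-1/2}\sum_{|I|=s}\prod_{i\in I}\xi_i$, for $0\le s\le h$, form an orthonormal basis of the functions of $B$. Hence
$$\frac{\mathbf 1_{B=B'}}{\beta(B)}=\sum_{s=0}^h\binom hs^{-1}\sum_{|I|=|I'|=s}\ \prod_{i\in I}\xi_i\prod_{i\in I'}\xi'_i.$$
Only the terms with $I=I'$ have nonzero mean. We have $\mathbb E\xi_i\xi_i'=1$ if $w(i)=w'(i)$, and $\mathbb E\xi_i\xi_i'=\theta:=-1/(q-1)$ otherwise.

Suppose that $w$ and $w'$ agree in $t$ positions. The identity $\binom hs^{-1}=(h+1)\int_0^1u^s(1-u)^{h-s}du$ yields
$$\tau=(h+1)\int_0^1(1-u+u\theta)^{h-t}du=\frac{h+1}{h-t+1}\cdot\frac{1-\theta^{h-t+1}}{1-\theta}\le\frac{h+1}{h-t+1}.$$
If $t\le h/2$, this gives $\tau^{j-1}\le e^{2tM/h}=e^{t/4}$. Since $t$ has law $\beta$,
$$\mathbb E\,\tau^{j-1}\le e^{\lambda(e^{1/4}-1)}+2^hq^{-h/2}(h+1)^M\le e^{3b}+1.$$
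The last step uses $q^4\ge256(8M+1)$. The relative entropy is therefore at most $4bM$.

By Marton's inequality, we can couple the words with independent variables $P_e$ of law $\beta$ so that the expected number of *bad* pairs, those with $G_e\ne P_e$, is at most $\sqrt{bM^3}$.

**Making the counts exact.** For each bad pair, erase its two projects from every ballot that originally contained both. For each erasure of a project $x$, add an extra voter with ballot $\{x\}$. Every pair $e$ now has count at most $P_e$. Add extra voters with ballot $e$ until the count equals $P_e$. This gives property 1 and the bounds on $d_x$. It also gives $Y_x\le8M+\sum_{y\ne x}P_{xy}$.

By Chernoff's bound, except with negligible probability, all main ballots originally have at most $2b$ projects and all $G_e,P_e$ are at most $2\lambda$. This gives property 3.

On that event, a bad pair causes at most $4\lambda$ erasures, and each erasure lowers the sum of the counts by at most $2b$. There are thus $O(b^2)$ extra voters per bad pair. The complementary event contributes negligibly to the expectation, because $Y_x=O(M^2)$ always. Hence
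$$\mathbb E\sum_xY_x=O\big(b^2\sqrt{bM^3}\big)=O(\varepsilon M^2).$$
Finally, rename the projects by a uniform random permutation. This preserves the other properties and makes all $\mathbb EY_x$ equal. ∎

### 5.2 Cancelling the noise on one pair

**Lemma 3.** *Let $\sigma\in\{-1,0,1\}$. A Poisson variable $N$ of mean $\lambda+\sigma$ can be coupled with variables $P^1,\dots,P^{33}$, each of law $\beta$, so that except with negligible probability*
$$N+P^1+\dots+P^{33}=34\lambda+\sigma.$$

*Proof.* Let $I$ be the set of integers $u$ with $|u|\le\lambda^{3/5}$. Let $\varphi$ be the law on $I$ proportional to $e^{-u^2/(2\lambda)}$. Call a law $\rho$ on $\mathbb Z$ *regular* if

- it has mean zero;
- $\rho=(1+o(1))\varphi$ uniformly on $I$, as $b\to\infty$;
- $\sum_{u\notin I}|u|\rho(u)$ is negligible.

By Stirling's formula and Chernoff's bound, the law of $N-\lambda-\sigma$ is regular. So is the law $\beta_0$ of $P^1-\lambda$. For large $b$, it follows that $33\beta_0-32\varphi$ is a regular law too.

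**Fact 1.** *For regular $\rho$, there are variables $S$ and $U$ such that $S$ has law $\rho$, the variables $U$ and $U+S$ have the same law $\nu$, and $\sum_u(\nu(u)-8\varphi(u))_+$ is negligible.*

*Proof of the fact.* We split $\rho$ into two-point laws, as in Skorokhod's embedding. Put
$$\eta=\sum_{t>0}t\rho(t)=\sum_{s>0}s\rho(-s)=(1+o(1))\sqrt{\lambda/(2\pi)}.$$
With probability $\rho(0)$, set $S=U=0$. For all integers $s,t\ge1$ and $-s\le u<t$, with probability $\rho(-s)\rho(t)/\eta$, set $U=u$. In that case set $S=t$ if $u<0$, and $S=-s$ if $u\ge0$.

Then $S$ has law $\rho$. For fixed $s,t$, the map $u\mapsto u+S$ permutes $\{-s,\dots,t-1\}$. So $U+S$ has the same law $\nu$ as $U$. Furthermore,
$$\nu(u)\le\rho(0)\mathbf 1_{u=0}+\frac1\eta\sum_{|t|\ge|u|}\rho(t).$$
Summed over $u$, the terms with $t\notin I$ are negligible. The remaining terms add up to at most $(1+2\pi+o(1))\varphi(u)$, because $\sum_{t\ge|u|}\varphi(t)\le(1+\sqrt{\pi\lambda/2})\,\varphi(u)$. This proves the fact.

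Apply Fact 1 to $33\beta_0-32\varphi$ to get $(S,U)$. Apply it to the law of $N-\lambda-\sigma$ to get $(S',U')$. Let $\psi$ be the sum of the laws of
$$U,\quad-(U+S),\quad U',\quad-(U'+S').$$
It is a symmetric measure of mass 4. Hence $(32\varphi-\psi)_+$ is symmetric, and its mass exceeds 28 by a negligible amount. Let $Z$ have the corresponding normalized law.

List $S$, the four variables displayed above, and 14 copies each of $Z$ and $-Z$. These 33 numbers sum to $-S'$. Put them in uniformly random order. Each then has a law at negligible total variation distance from
$$\tfrac1{33}\big((33\beta_0-32\varphi)+32\varphi\big)=\beta_0.$$
Modify each on an event of negligible probability so that its law is exactly $\beta_0$, and add $\lambda$ to obtain the $P^i$. Take $N=S'+\lambda+\sigma$. ∎

### 5.3 Assembling the profile

Lemma 2 produces independent counts, whereas the noise on different pairs is dependent. We therefore divide the pairs among the lines of an affine plane, in such a way that the noise is independent within each line. Put
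$$\Lambda=34\lambda,\qquad\alpha=8\cdot33+\frac{8b}{b-1}.$$
Note that $\alpha b\ge\Lambda+8$.

**Lemma 4.** *Let $n=M^2/2$. For every pattern $\sigma$ on $n$ projects, there is a profile with ballots of at most $2b$ projects such that:*

1. *$g_e=\Lambda+\sigma_e$ for every pair $e$;*
2. *$d_x=(2\alpha+O(\varepsilon))\,n$ for every project $x$;*
3. *there are at most $(4\alpha/b+O(\varepsilon))\,n^2$ voters.*

*Proof.* View $\sigma$ as a symmetric matrix with zero diagonal. Add $n$ dummy projects and replace $\sigma$ by $\left(\begin{smallmatrix}\sigma&-\sigma\\-\sigma&\sigma\end{smallmatrix}\right)$, whose rows sum to zero. Identify the $M^2$ projects with the points of the affine plane over $\mathbb F_M$. It has $M^2+M$ lines of $M$ points. Each point lies on $M+1$ lines, and each pair lies on exactly one.

**Voters who carry the pattern.** Put $\kappa=(b-1)/\lambda$. Form a random list of $b$ points from $b/2$ independent ordered pairs, drawing $(x,y)$ with probability $(1+\kappa\sigma_{xy})/M^4$. Each term of the list is uniform. Draw a Poisson number of independent lists, with mean $8M^4/(b-1)$.

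For $x\ne y$, count the triples consisting of a list, a position holding $x$ and a position holding $y$. Their expected number is
$$\frac{8M^4}{b-1}\cdot\frac{b(b-1)+b\kappa\sigma_{xy}}{M^4}=\lambda+\sigma_{xy}.$$

Call a list *generic* if its points are distinct and no three are collinear. Given the other terms, a term takes any value with probability at most $2/M^2$. Fix one term, or two terms with distinct values, and expose the others in turn. Each has to avoid at most $b^2M$ points. So the list fails to be generic with conditional probability at most $2b^3/M$.

Create one voter for each generic list, approving its points. The count of a pair $e$ is then Poisson, and its mean falls short of $\lambda+\sigma_e$ by $O(b^4/M)$. Add an independent Poisson number of voters with ballot $e$, so that the total count $N_e$ has mean exactly $\lambda+\sigma_e$.

No ballot contains two pairs of the same line. Hence, for each line $L$, the variables $(N_e)_{e\subseteq L}$ are independent. By Poisson tail bounds, except with negligible probability, every project has $(8b/(b-1)+O(\varepsilon))M^2$ approvals so far, and there are at most $(8/(b-1)+O(\varepsilon))M^4$ voters.

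**Voters who cancel the noise.** Independently for each pair $e$, draw $(P_e^1,\dots,P_e^{33})$ from its conditional law given $N_e$ in Lemma 3. For a fixed line $L$ and index $i$, the variables $(P^i_e)_{e\subseteq L}$ are independent with law $\beta$.

For each $L$ and $i$, draw the profile of Lemma 2 on the points of $L$, conditioned on having these counts, and add its voters. Unconditionally, this profile has exactly the law given by Lemma 2. The count of $e$ is now $N_e+\sum_iP_e^i$. Except with negligible probability, property 1 holds and all ballots have at most $2b$ projects.

**Counting the extra voters.** Fix a project $x$. For a line $L$ through $x$, let $Y_L$ be the number of extra voters approving $x$ in the 33 profiles on $L$, truncated at $R=99\lambda M$. Except with negligible probability, the truncation has no effect. Also $\mathbb EY_L=O(\varepsilon M)$.

The variable $Y_L$ depends on randomness private to $L$, and on the multiplicities of the generic lists with two points on $L$. These multiplicities are independent. A list has two points on at most $b$ lines through $x$. Finner's inequality, together with $e^u\le1+2u$ on $[0,1]$, gives
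$$\mathbb E\exp\Big(\frac1{bR}\sum_{L\ni x}Y_L\Big)\le\exp\Big(\frac2{bR}\sum_{L\ni x}\mathbb EY_L\Big).$$
Thus, with probability at least $1-e^{-b}$,
$$\sum_{L\ni x}Y_L\le2\sum_{L\ni x}\mathbb EY_L+b^2R=O(\varepsilon M^2).$$

Choose an outcome in which all these events hold, for all $x$. The extra voters number $O(\varepsilon M^4)$ and give each project $O(\varepsilon M^2)$ approvals. The main voters number $33(M^2+M)\cdot8M^2/b$. Before erasures, which the singleton ballots make up for, they give each project $33(M+1)\cdot8M$ approvals.

In total, each project has $(\alpha+O(\varepsilon))M^2$ approvals and there are at most $(\alpha/b+O(\varepsilon))M^4$ voters. Deleting the dummy projects completes the proof. ∎

**Proposition 4.** *There is an absolute constant $C$ such that $V(n,l)\le Cn^2/l$ whenever $2\le l\le n^{1/20}$.*

*Proof.* Proposition 2 covers bounded $l$, so assume that $l$ is large. Let $b$ be the power of two with $l/4<b\le l/2$, and put $Q=b^{20}/2$. We first obtain the conclusion of Lemma 4 for some number $n'\in[n,4n]$ of projects.

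- **Case where $n\le Q^2$.** Let $M$ be the least power of two with $M^2/2\ge n$. Then $b^{10}\le M\le b^{21}$, and we take $n'=M^2/2$.
- **Case where $n>Q^2$.** Choose a prime $t\in[n/Q,2n/Q]$, and identify $n'=Qt$ projects with $\{1,\dots,Q\}\times\mathbb Z_t$. Consider the $t^2$ blocks $\{(i,y+iz):1\le i\le Q\}$, for $y,z\in\mathbb Z_t$. Each project lies in $t$ blocks. Since $t>Q$, each pair with different first coordinates lies in exactly one. Apply Lemma 4 with $M=b^{10}$ to every block, and give each remaining pair $e$ its own $\Lambda+\sigma_e$ voters. The latter voters number $O(\Lambda n'^2/Q)$ and add $O(\Lambda n'/Q)$ approvals per project. As $\Lambda/Q\le\varepsilon$, the three properties hold for $n'$.

Extend the given pattern arbitrarily to $n'$ projects and take such a profile. Let $D$ be the least multiple of $\Lambda$ that is at least $2\alpha n'$ and at least every $d_x$. Then $D=(2\alpha+O(\varepsilon))n'$.

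Add singleton ballots until every project has $D$ approvals. There are still at most $(4\alpha/b+O(\varepsilon))n'^2$ voters. On the other hand, $\alpha b\ge\Lambda+8$ gives
$$\frac{D^2}{\Lambda}\ge\frac{4\alpha}b\cdot\frac{\alpha b}{\Lambda}\,n'^2\ge\Big(\frac{4\alpha}b+\frac{32}{b^2}\Big)n'^2.$$
Since $\varepsilon=o(b^{-2})$, we can add empty ballots until $v=D^2/\Lambda$. Now $d_xd_y/v=\Lambda$, so $\Delta_{xy}=\sigma_{xy}$ for every pair. Moreover $v=O(n^2/l)$. Finally, delete the added projects. ∎

Propositions 3 and 4 together determine the order of $V(n,l)$ in this range.

**Corollary 1.** *$V(n,l)=\Theta(n^2/l)$, uniformly for $2\le l\le n^{1/20}$.*

Both proofs use only the number of projects on a ballot. For unequal costs, Proposition 3 therefore applies with $l$ replaced by the largest size of a feasible set. Proposition 4 applies with $l$ replaced by any $k\in[2,n^{1/20}]$ such that all sets of $k$ projects are feasible.

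## 6 Large budgets

If Corollary 1 extended to $l=n$, a linear number of voters would suffice. We show that this fails already for two families of mutual substitutes with arbitrary interactions between them.

Represent a project by the indicator vector of its supporters. We count these vectors one at a time, as Ferber et al. (2022) do for the rows of Hadamard matrices, and we measure progress by the Gaussian mass of a lattice.

**Lemma 5.** *For $h\le v$, the number of sequences $a_1,\dots,a_h\in\{0,1\}^v$ with $\Delta_{ij}\le0$ for all $i\ne j$ is at most $\exp\big(O(v^2\log\log v/\log v)\big)$ as $v\to\infty$.*

*Proof.* Put $K=v^{1/6}$, $T=\log^2v$ and $s=2t_vT$. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the standard norm and inner product. Define
$$\|z\|_j^2=|z|^2+K^{-2}\sum_{i\le j}\langle a_i,z\rangle^2,\qquad Z_j=\sum_{z\in\mathbb Z^v}e^{-\pi\|z\|_j^2/s^2}.$$
Then $1\le Z_j\le Z_{j-1}\le(1+s)^v$.

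Call $j$ *exceptional* if $Z_j\le Z_{j-1}/K$ or $\sum_{i<j}|\Delta_{ij}|>v\log v$. By the bounds on $Z_j$ and by Lemma 1, there are $O(v\log\log v/\log v)$ exceptional indices. Their positions can be chosen in at most $2^v$ ways, and each of their vectors in at most $2^v$ ways. It thus suffices to show that, given $a_1,\dots,a_{j-1}$, at most $\exp(O(v/\log^2v))$ choices $a=a_j$ make $j$ non-exceptional.

Fix $|a|^2$ and the integers $\lfloor|\Delta_{ij}|/K\rfloor$ for $i<j$. These integers sum to at most $v^{5/6}\log v$, so there are $\exp(O(v^{5/6}\log^2v))$ possibilities. Any two remaining candidates $a,a'$ satisfy $|\langle a-a',a_i\rangle|\le K$ for all $i<j$. From now on we give $\mathbb Z^v$ the Euclidean norm $\|\cdot\|=\|\cdot\|_{j-1}$. Then $\|a-a'\|^2\le2v$.

**Splitting the lattice.** Choose a sublattice $\Gamma\subseteq\mathbb Z^v$ minimizing $\det\Gamma/T^{\operatorname{rank}\Gamma}$, with the convention $\det\{0\}=1$. By minimality, $\Gamma$ is primitive, and every rank-$k$ sublattice of the quotient $\mathbb Z^v/\Gamma$ has determinant at least $T^k$.

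A primitive rank-$k$ sublattice of the dual $\Gamma^*$ has determinant $\det\Gamma'/\det\Gamma$, where $\Gamma'\subseteq\Gamma$ is its annihilator. By minimality this is at least $T^{-k}$. The reverse Minkowski theorem now gives
$$\sum_{y\in\mathbb Z^v/\Gamma}e^{-\pi t_v^2\|y\|^2/T^2}\le\frac32,\qquad\sum_{w\in\Gamma^*}e^{-\pi s^2\|w\|^2/4}\le\frac32.\tag{1}$$
By the first inequality, the candidates lie in at most $\exp(O(v/\log^2v))$ cosets of $\Gamma$.

Let $a^*\in\Gamma^*$ be the restriction of $z\mapsto\langle a,z\rangle$ to $\Gamma$. Its dual norm is at most $\sqrt v$. A candidate is determined by its coset and by $a^*$: if $a-a'\in\Gamma$ and $a^*=a'^*$, then $\langle a-a',a-a'\rangle=0$. It remains to count the possible $a^*$.

**Locating $a^*$.** Draw $z\in\mathbb Z^v$ with probability proportional to $e^{-\pi\|z\|^2/s^2}$, and put $f(\theta)=\mathbb E\,e^{2\pi\mathrm i\theta\langle a,z\rangle}$. Apply Poisson summation on a coset of $\Gamma$. Up to a common positive factor, the sum with phases has modulus at most $\sum_we^{-\pi s^2\|w-\theta a^*\|^2}$, and the sum without phases is at least $1/2$ by (1). Averaging over the cosets gives
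$$|f(\theta)|\le2\sum_{w\in\Gamma^*}e^{-\pi s^2\|w-\theta a^*\|^2}.$$
Shifting a lattice cannot increase its Gaussian mass, again by Poisson summation. So (1) gives $|f(\theta)|\le3e^{-s^2}$ whenever $\theta a^*$ is at distance at least 1 from $\Gamma^*$.

Since $j$ is not exceptional,
$$\frac1K<\frac{Z_j}{Z_{j-1}}=\int_{\mathbb R}e^{-\pi u^2}f\Big(\frac u{Ks}\Big)\,du.$$
The range $|u|<1/(4K)$ contributes at most $1/(2K)$, and the range $|u|>s$ at most $e^{-s^2}$. Hence, for large $v$, there are $\theta\in[1/(4K^2s),\,1/K]$ and $w\in\Gamma^*$ with $\|\theta a^*-w\|<1$.

Put $k=\lfloor1/\theta\rfloor\le4sv^{1/3}$. Then
$$\|w\|\le v^{1/3}+1,\qquad\|a^*-kw\|\le1/\theta+\|w\|\le6sv^{1/3}.$$
So $a^*$ is determined by $k$ and by two points of $\Gamma^*$ of norm at most $6sv^{1/3}$. By (1), this leaves $\exp(O(s^4v^{2/3}))$ possibilities, which is within the required bound. ∎

**Proposition 5.** *There is $\gamma>0$ such that, for all large $n$, some pattern with values in $\{-1,1\}$ cannot be realized by fewer than $\gamma\,n\sqrt{\log n/\log\log n}$ voters, whatever the costs and the budget.*

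*Proof.* Take two disjoint sets of $h=\lfloor n/2\rfloor$ projects. Give arbitrary signs in $\{-1,1\}$ to the pairs between them, and make all other pairs negative. This defines $2^{h^2}$ patterns.

Suppose that each is realized by at most $W$ voters, where we may assume $W\ge h$. Replicating all voters equally, we can bring their number into $[W,2W]$. The pattern is determined by two sequences of the kind counted in Lemma 5. Therefore
$$2^{h^2}\le(W+1)\exp\big(O(W^2\log\log W/\log W)\big),$$
and the bound follows. ∎

## 7 Conclusion and future works

The synergies of Durand and Pascual can take any signs on feasible sets. For pairs, unit costs and $2\le l\le n^{1/20}$, expressing every pattern takes $\Theta(n^2/l)$ voters. The obstacle is that co-approval counts are integers, while mutual substitutes must be nearly independent. A mere count of the available ballots misses this by a logarithmic factor.

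We have not determined $V(n,l)$ for $l>n^{1/20}$. Proposition 5 shows that the formula $n^2/l$ fails when $l$ is linear in $n$, and it is natural to ask whether it holds up to $n^{1-\gamma}$ for every fixed $\gamma>0$. Other directions are to find the optimal order for patterns without null synergies, and to treat ballots that must spend the whole budget.
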